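\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,braket}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\theoremstyle{definition}
\newtheorem{rem}[lemma]{Remark}
\newtheorem{exam}[lemma]{Example}
\newcommand{\id}{\hat{1}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Hil}{\mathcal{H}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Con}{\mathsf{C}}
\newcommand{\Enc}{\mathrm{Enc}}
\newcommand{\Dec}{\mathrm{Dec}}
\renewcommand{\S}{\mathcal{S}}
\renewcommand{\L}{\mathcal{L}}
\newcommand{\bX}{\bar X}
\newcommand{\bZ}{\bar Z}

\title{Superexponential Lifetimes of Quantum Information Under Loss, Dephasing, and Unrestricted Hamiltonians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
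\maketitle

\begin{abstract}
A Hamiltonian can turn non-unital noise against itself. We ask how long it can thereby preserve quantum information in $n$ qubits under continuous, zero-temperature noise of fixed strength. The Hamiltonian is unrestricted in norm and locality, and encoding and decoding are ideal. If every qubit dephases and a fixed fraction strictly between zero and one is also amplitude damped, we prove that the optimal lifetime of a logical qubit is $\exp\Theta(n^{3/2}/\sqrt{\ln n})$. The upper bound holds for dephasing combined with any further dissipation of total rate $O(n)$. If every qubit is damped and none dephases, the optimal lifetime is $\exp\Theta(n^2)$, and it is attained for linearly many logical qubits. If every qubit undergoes both processes, the logarithm of the lifetime lies between $n^{4/3}$ and $n^{3/2}$ up to logarithmic factors, while a classical bit lasts for $\exp\Theta(n^2)$. The upper bounds allow time-dependent Hamiltonians. The lower bounds use static, non-local Hamiltonians of norm $e^{O(n)}$, with no measurements, fresh ancillas, or added dissipation. The exponential ceiling on quantum memory known for discrete-time noise therefore fails in this continuous-time setting.
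\end{abstract}

\section{Introduction}
Noise in a quantum device acts at the same time as the device's Hamiltonian. A basic question is when the combination must erase stored information, and how long the erasure can take. LaRacuente \cite{L} showed that finite-dimensional, unital quantum Markov semigroups decay exponentially in relative entropy toward their decoherence-free subspaces at any finite timescale. That work left open what happens for non-unital noise, which a Hamiltonian might directly counteract, and for time-dependent Hamiltonians.

The qualitative questions have since been largely answered. Gao and Guo \cite{GG} extended complete entropy contraction to general faithful invariant states. Wolff, Malz, and Trivedi \cite{WMT} characterized the dissipators that erase all information under every time-dependent Hamiltonian, leaving the optimal rates open. Here we study the quantitative question for quantum information in many qubits.

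For an operator $L$, let $\S_L(\rho):=\frac12\{L^\dagger L,\rho\}-L\rho L^\dagger$. On $n$ qubits, let $\sigma_j=\ket0\bra1_j$, and let $Z_j$ be the Pauli $Z$ operator. We consider the evolution $\dot\rho=-\L[t](\rho)$ with
\begin{equation}\label{eq:model}
\L[t]=i[H[t],\cdot]+\S_{\alpha,\gamma}\,,\qquad
\S_{\alpha,\gamma}:=\sum_{j\le\alpha n}\S_{\sigma_j}+\gamma\sum_{j\le n}\S_{Z_j}\,.
\end{equation}
Thus a fraction $\alpha$ of the qubits is damped at unit rate, and all qubits dephase at rate $\gamma$. A logical qubit is encoded perfectly at time $0$ and decoded perfectly at time $t$. In between, nothing acts except $\L$. The \emph{lifetime} $T_{\alpha,\gamma}(n)$ is the supremum of times $t$ at which some Hamiltonian, encoder, and decoder achieve entanglement fidelity at least $3/4$. No bound is placed on the norm or locality of the Hamiltonian. All asymptotic statements are for fixed $\alpha$ and $\gamma$.

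Earlier results suggest that the lifetime is at most exponential. Under depolarizing noise it is logarithmic in $n$ \cite{PKSC}. Non-unital noise can serve as a refrigerator, permitting exponentially long storage \cite{BGH}. When a fixed non-unitary qubit channel follows every layer of gates, exponential storage time cannot be exceeded, even with fresh ancillas \cite{FMS}. In continuous time the answer is different.

\begin{theorem}[Introduction Version of Theorems \ref{thm:upper} and \ref{thm:lower}]\label{thm:intro1}
For $0<\alpha<1$ and $\gamma>0$,
\[
\ln T_{\alpha,\gamma}(n)=\Theta\Big(\frac{n^{3/2}}{\sqrt{\ln n}}\Big)\,.
\]
The lower bound is attained by a time-independent Hamiltonian of norm $e^{O(n)}$. The upper bound remains valid if the damping is replaced by any dissipator on the same $n$ qubits with total jump rate $O(n)$, even a non-local and time-dependent one.
\end{theorem}

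The unusual scale comes from a budget on dimension. The damped qubits have room for $O(n)$ bits of error records. A repetition code operated near its decision boundary can absorb $\sqrt{n\ln n}$ phase errors while its space of records grows by only $O(\ln n)$ bits. Spending the whole budget at this rate gives $n^{3/2}/\sqrt{\ln n}$. The upper bound shows that no encoding or control does better. There, the number $\sqrt{n\ln n}$ appears as the degree of a polynomial approximation to complete dephasing.

Without dephasing, quantum information lasts longer still.

\begin{theorem}[Introduction Version of Theorem \ref{thm:loss}]\label{thm:intro2}
Under amplitude damping alone, $\ln T_{1,0}(n)=\Theta(n^2)$. A time-independent Hamiltonian of norm $e^{O(n)}$ preserves $\Omega(n)$ logical qubits for time $e^{\Omega(n^2)}$, with diamond norm error $e^{-\Omega(n^2)}$.
\end{theorem}

The construction writes a quantum deletion code into the internal states of a dilute gas of excitations. Further losses then \emph{shrink} the space of error records. When both processes act on every qubit, we do not determine the exponent, but we show that it is strictly between $1$ and $2$.

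\begin{prop}[Introduction Version of Proposition \ref{prop:both}]\label{prop:intro3}
For $\gamma>0$ there are $c,C>0$ such that, for large $n$,
\[
c\,\frac{n^{4/3}}{(\ln n)^{2/3}}\le\ln T_{1,\gamma}(n)\le C\,\frac{n^{3/2}}{\sqrt{\ln n}}\,.
\]
Under the same noise, the optimal lifetime of a classical bit is $e^{\Theta(n^2)}$.
\end{prop}

Any fixed amount of dephasing therefore separates the quantum lifetime from the classical one. In particular, the dephasing bound cannot be obtained by bounding a mixing time.

\section{Background and Notations}
We write $\Hil=(\mathbb C^2)^{\otimes n}$. The operator, trace, Hilbert--Schmidt, and diamond norms are $\|\cdot\|$, $\|\cdot\|_1$, $\|\cdot\|_2$, and $\|\cdot\|_\Diamond$. The relative entropy $D$ uses the natural logarithm. Time-dependent generators are piecewise continuous. We denote by $\Phi^{s,t}$ the channel from time $s$ to time $t$, and set $\Phi^t:=\Phi^{0,t}$. An invertible density stays invertible under such an evolution, since its no-jump part does.

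For a set $A$ of qubits, $Z_A:=\prod_{j\in A}Z_j$ and $\sigma_A:=\prod_{j\in A}\sigma_j$. Let $\E_j(\rho):=(\rho+Z_j\rho Z_j)/2$. Then $\E:=\E_1\cdots\E_n$ is the conditional expectation onto diagonal matrices. By the chain rule, data processing, and convexity,
\begin{equation}\label{eq:tensor}
D(\rho\|\E(\rho))\le\sum_jD(\rho\|\E_j(\rho))\le\frac12\sum_jD(\rho\|Z_j\rho Z_j)\,.
\end{equation}

\subsection{Ways to Measure Stored Information}
Let $R$ be a reference qubit, and let $\ket\Omega=(\ket{00}+\ket{11})/\sqrt2$ have density $\Omega$. The entanglement fidelity of a qubit channel $\Psi$ is $F(\Psi):=\bra\Omega(\Id^R\otimes\Psi)(\Omega)\ket\Omega$. The concurrence of a density $\omega$ on $R\otimes S$ is
\[
\Con(\omega):=\inf\Big\{\sum_i2\sqrt{\det\tr_S\ket{v_i}\bra{v_i}}\ :\ \omega=\sum_i\ket{v_i}\bra{v_i}\Big\}\le1\,.
\]
For a channel $\Psi$ with input $S$, let $\Con(\Psi)$ be the supremum of $\Con((\Id^R\otimes\Psi)(U\Omega U^\dagger))$ over isometries $U:\mathbb C^2\to S$. Part (a) below is a form of the factorization law of Konrad et al.\ \cite{Kon}.

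\begin{lemma}\label{lem:con}
The following hold.
\begin{itemize}
\item[(a)] $\Con((\Id^R\otimes\Psi)(\omega))\le\Con(\Psi)\,\Con(\omega)$.
\item[(b)] For a two-qubit density, $\bra\Omega\omega\ket\Omega\le(1+\Con(\omega))/2$.
\item[(c)] If $\Con(\Psi)>1-\delta$ with $\delta\in(0,1)$, then some encoder and decoder satisfy $F(\Dec\circ\Psi\circ\Enc)\ge1-3\sqrt{2\delta}$.
\end{itemize}
\end{lemma}
\begin{proof}
Each vector in a decomposition of $\omega$ has the form $(M\otimes U)\ket\Omega$ and contributes $|\det M|$. Applying $M$ to a decomposition of $(\Id\otimes\Psi)(U\Omega U^\dagger)$ multiplies each contribution by $|\det M|$. Summing gives (a). A unit vector with Schmidt probabilities $\lambda_1,\lambda_2$ has squared overlap at most $\frac12+\sqrt{\lambda_1\lambda_2}$ with $\ket\Omega$, which gives (b).

For (c), choose $U$ whose output $\omega$ has $\Con(\omega)\ge1-\delta$, and purify $\omega$ by a system $E$. For a Pauli matrix $P$ on $R$, let $M_P:=\tr_R(P\omega^{RE})$. Measuring $E$ in an eigenbasis of $M_P$ decomposes $\omega$ into pure states. If these have probabilities $p_i$ and Bloch vectors $r_i$ on $R$, then $\sum_ip_i|r_i|\ge\|M_P\|_1$. By concavity,
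\[
1-\delta\le\sum_ip_i\sqrt{1-|r_i|^2}\le\sqrt{1-\|M_P\|_1^2}\,,
\]
so $\|M_P\|_1\le\sqrt{2\delta}$. Summing over the three Pauli matrices, $\|\omega^{RE}-\frac{\id}{2}\otimes\omega^E\|_1\le3\sqrt{2\delta}$. The Fuchs--van de Graaf inequality and Uhlmann's theorem yield the decoder.
\end{proof}

\subsection{Codes and Polynomials}
We use the Knill--Laflamme conditions in their subsystem form; see \cite{KLV}.

\begin{lemma}\label{lem:kl}
Let $E:\K\otimes G_0\to\Hil$ be an isometry. Let $\mathcal O$ be a set of operators such that $E^\dagger O^\dagger O'E$ acts as the identity on the factor $\K$ for all $O,O'\in\mathcal O$. Fix a unit vector $\psi_0\in\K$, and let $G\subset\Hil$ be spanned by the vectors $v=OE(\psi_0\otimes g)$. Then
\[
V(\psi\otimes v):=OE(\psi\otimes g)
\]
defines an isometry $V:\K\otimes G\to\Hil$. If also $LO\in\mathcal O$, then $LV(\psi\otimes v)=V(\psi\otimes Lv)$.
\end{lemma}
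\begin{proof}
The vectors $\psi\otimes v$ and $OE(\psi\otimes g)$ have the same Gram matrix. The last claim is the definition of $V$ applied to $LO$.
\end{proof}

We call $G$ the gauge space. We also use two published results.
\begin{itemize}
\item \emph{Tverberg's theorem} \cite{Tv}. Any $(k-1)(D+1)+1$ points of $\mathbb R^D$ can be split into $k$ groups whose convex hulls share a point.
\item \emph{Small-error approximation of OR} \cite{BCWZ,dW}. For $2^{-n}\le\epsilon\le1/3$, a real polynomial of degree $O(\sqrt{n\ln(1/\epsilon)})$ approximates the indicator of $x=0$ within $\epsilon$ on $\{0,1\}^n$.
\end{itemize}
Take $\epsilon=n^{-3}$ and write this polynomial as $q(x)=\sum_{|A|\le r}q_A(-1)^{\sum_{j\in A}x_j}$. Here $r\le C_1\sqrt{n\ln n}$ for an absolute constant $C_1$, and $|q_A|\le2$. The map $\mathcal Q(O):=\sum_Aq_AZ_AOZ_A$ multiplies the matrix entry $O_{xy}$ by $q(x\oplus y)$. Hence for large $n$,
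\begin{equation}\label{eq:poly}
\|\mathcal Q(O)-\E(O)\|_2\le n^{-3}\|O\|_2\,,\qquad\sum_A|q_A|\le2(n+1)^r\le e^{n^{2/3}}\,.
\end{equation}
Such polynomials have been used to approximate code projections in circuit lower bounds \cite{AN}.

\section{Main Results and Proofs}
We first prove the upper bound under dephasing. We then give a general criterion for a static Hamiltonian to protect a subsystem, and apply it to two families of codes.

\subsection{Dephasing Limits the Lifetime}
The Hamiltonian does not contribute to the time derivative of $\tr\rho^p$. Dephasing of qubit $j$ contributes through
\[
\theta_j(\rho):=\frac{\tr(\rho^{p-1}Z_j\rho Z_j)}{\tr\rho^p}\,.
\]
Let $\rho$ be invertible with eigenvalues $\rho_a$ and eigenvectors $\ket a$. Let $g:=\rho^p/\tr\rho^p$ have eigenvalues $g_a$, and let $z_{ab}:=\ln(\rho_a/\rho_b)$. The matrix $m^j_{ab}:=|\bra bZ_j\ket a|^2$ is symmetric and stochastic. Therefore, for $0<p\le1/2$,
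\begin{equation}\label{eq:theta}
\theta_j=\sum_{a,b}m^j_{ab}\,g_a\,e^{(1-p)z_{ab}}
=1+\sum_{z_{ab}>0}m^j_{ab}\,g_a\big(e^{(1-p)z_{ab}}-1\big)\big(1-e^{-z_{ab}}\big)\ge1\,.
\end{equation}
The next Lemma shows that a state with moderate $\theta_j$ cannot carry an extremely well protected qubit.

\begin{lemma}\label{lem:rigid}
For every $K\ge1$ there is $c>0$ such that the following holds for large $n$ and $p=c\sqrt{(\ln n)/n}$. There are no invertible density $\rho$ and Hermitian contractions $\bX,\bZ$ on $\Hil$ such that
\begin{itemize}
\item[(a)] $\sum_j(\theta_j(\rho)-1)\le4Kn$, and
\item[(b)] $\|O\rho^{1/2}\|_2\le e^{-2n/p}$ whenever $O$ is $[\bX,Z_j]$, $[\bZ,Z_j]$, or $\bX\bZ\bX\bZ+\id$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $c=\min\{(8K)^{-1/2},(8C_1)^{-1}\}$, and suppose that (a) and (b) hold.

\emph{Step 1: a spectral projection of $\rho$ has a large diagonal part.} For $z>0$,
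\[
(e^{(1-p)z}-1)(1-e^{-z})\ge(e^{z/2}-1)(1-e^{-z/2})\ge z^2/4\,.
\]
Hence Equation \eqref{eq:theta} gives
\[
D(g\|Z_jgZ_j)=\sum_{z_{ab}>0}m^j_{ab}\,g_a(1-e^{-pz_{ab}})\,pz_{ab}\le4p^2(\theta_j-1)\,.
\]
By Equation \eqref{eq:tensor} and (a), $D(g\|\E(g))\le8Kp^2n\le\ln n$. The Cauchy--Schwarz and Jensen inequalities then yield
\[
\|\E(\sqrt g)\|_2\ge\tr\big(\sqrt g\sqrt{\E(g)}\big)\ge e^{-D(g\|\E(g))/2}\ge n^{-1/2}\,.
\]
Let $P(u)$ project to the eigenvectors with $g_a\ge u$, so that $\sqrt g=\int_0^1\sqrt u\,P(u)\,du/(2u)$. The range $u<4^{-n}$ contributes at most $2^{-n/2}$ in Hilbert--Schmidt norm. The remaining range has mass $n\ln2$ under $du/(2u)$. Hence for some $u\in[4^{-n},1]$, the operators $\Gamma:=\sqrt u\,P(u)$ and $Y:=\E(\Gamma)$ satisfy
\begin{equation}\label{eq:Y}
\|\Gamma\|\le\sqrt u\,,\qquad\|\Gamma\|_2\le1\,,\qquad\|Y\|_2\ge n^{-2}\,.
\end{equation}

\emph{Step 2: phase errors move slowly through the spectrum.} Let $r$ be the degree in Equation \eqref{eq:poly}. Set
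\[
B:=n^{3/4}\,,\qquad y_k:=B\big((1+2p)^k-1\big)\,,\qquad P_k:=P(ue^{-y_k})\,.
\]
Since $2pr\le(\ln n)/4$, we have $y_r\le n$. Suppose that $\ket a$ is in the range of $P_k$ and $\ket b$ is outside that of $P_{k+1}$. Then $pz_{ab}\ge y_{k+1}-y_k=2p(y_k+B)$, so $g_ae^{(1-p)z_{ab}}\ge ue^B$. Each $\theta_j$ is at most $5Kn$. By Equation \eqref{eq:theta},
\[
\sqrt u\,\|(\id-P_{k+1})Z_jP_k\|_2\le\eta:=\sqrt{5Kn}\,e^{-B/2}\,.
\]
Insert $P_k+(\id-P_k)$ after the $k$th phase error, and use $\|\Gamma\|\le\sqrt u$. Induction gives $\|(\id-P_k)Z_A\Gamma\|_2\le k\eta$ whenever $|A|=k\le r$.

On the range of $P_r$ we have $\rho^p\ge g\ge4^{-n}e^{-n}$, so $P_r\le e^{3n/p}\rho$. Every $O$ in (b) therefore satisfies $\|OP_r\|_2\le e^{-n/(2p)}\le\eta$, as well as $\|O\|\le2$. Consequently
\begin{equation}\label{eq:far}
\|OZ_A\Gamma\|_2\le(2r+1)\eta\qquad\text{for all }|A|\le r\,.
\end{equation}
By the Leibniz rule, $\|[\bX,Z_A]\Gamma\|_2\le r(2r+1)\eta$, and the same holds for $\bZ$.

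\emph{Step 3: both logical operators act diagonally on $Y$.} Let $\epsilon=n^{-3}$. For large $n$, $r(2r+1)\eta\sum_A|q_A|\le\epsilon$. Hence $\|\bX\mathcal Q(\Gamma)-\mathcal Q(\bX\Gamma)\|_2\le\epsilon$. By Equation \eqref{eq:poly}, $\bX Y$ is within $3\epsilon$ of the diagonal matrix $\E(\bX\Gamma)$. The diagonal matrix nearest to $\bX Y$ is $Y\E(\bX)$. Arguing likewise for $\bZ$,
\[
\|\bX Y-Y\E(\bX)\|_2\le3\epsilon\,,\qquad\|\bZ Y-Y\E(\bZ)\|_2\le3\epsilon\,.
\]
Four applications give $\|\bX\bZ\bX\bZ Y-Y\E(\bX)^2\E(\bZ)^2\|_2\le12\epsilon$. Equations \eqref{eq:poly} and \eqref{eq:far} also give $\|(\bX\bZ\bX\bZ+\id)Y\|_2\le3\epsilon$. Since $\E(\bX)^2\E(\bZ)^2$ is diagonal and non-negative,
\[
\|Y\|_2\le\big\|Y\big(\id+\E(\bX)^2\E(\bZ)^2\big)\big\|_2\le15n^{-3}\,.
\]
This contradicts Equation \eqref{eq:Y}.
\end{proof}

\begin{theorem}[Technical Version of Theorem \ref{thm:intro1}, Upper Bound]\label{thm:upper}
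Let $K\ge1$ and $\gamma>0$, and let $n$ and $p$ be as in Lemma \ref{lem:rigid}. Suppose that on $n$ qubits,
\[
\L[t]=i[H[t],\cdot]+\gamma\sum_{j\le n}\S_{Z_j}+\sum_k\S_{L_k[t]}\,,\qquad\Big\|\sum_kL_k[t]^\dagger L_k[t]\Big\|\le K\gamma n\,.
\]
Then for every encoder and decoder of one qubit and every $t\ge0$,
\[
F(\Dec\circ\Phi^t\circ\Enc)\le\frac12+\frac12\big(1-e^{-9n/p}\big)^{\lfloor p\gamma t\rfloor}\,.
\]
In particular, $\ln T_{\alpha,\gamma}(n)=O(n^{3/2}/\sqrt{\ln n})$ for every $\alpha\in[0,1]$.
\end{theorem}
\begin{proof}
Rescale time so that $\gamma=1$. Let $\tau=1/p$ and $\delta=e^{-9n/p}$. By Lemma \ref{lem:con}(a) and (b), it suffices to show that $\Con(\Phi^{s,s+\tau})\le1-\delta$ for every $s$. We may take $s=0$.

Suppose otherwise, and let $\delta_1=5\sqrt\delta$. By Lemma \ref{lem:con}(c), there are a density $\omega_0$ on $R\otimes\Hil$ and a decoder at time $\tau$ whose output has overlap at least $1-\delta_1$ with $\Omega$. Since $5>3\sqrt2$, we may perturb $\omega_0$ to be invertible. Let $\omega_t$ be its evolution and $\rho_t$ the marginal on $\Hil$. Define the Hermitian contractions
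\[
\bX_t:=(\Dec\circ\Phi^{t,\tau})^*(X)\,,\qquad\bZ_t:=(\Dec\circ\Phi^{t,\tau})^*(Z)\,.
\]
The correlation $\tr\omega_t(X^R\otimes\bX_t)$ is constant in $t$ and at least $1-2\delta_1$. Hence
\[
\|(\bX_t-X^R)\omega_t^{1/2}\|_2\le2\sqrt{\delta_1}\,,\qquad1-4\delta_1\le\tr\rho_t\bX_t^2\le1\,,
\]
and the same holds for $\bZ_t$. Moving the four factors to $R$ one at a time, where their product is $-\id$, gives
\begin{equation}\label{eq:anti}
\|(\bX_t\bZ_t\bX_t\bZ_t+\id)\rho_t^{1/2}\|_2\le8\sqrt{\delta_1}\,.
\end{equation}

We have $\dot\rho_t=-\L(\rho_t)$ and $\frac d{dt}\bX_t=\L^*(\bX_t)$. A direct computation gives $\frac d{dt}\tr\rho_t\bX_t^2=\sum_L\|[\bX_t,L]\rho_t^{1/2}\|_2^2$, summed over all jump operators. Since $\tau\ge1$, the quantity
\[
f_1(t):=\sum_j\Big(\|[\bX_t,Z_j]\rho_t^{1/2}\|_2^2+\|[\bZ_t,Z_j]\rho_t^{1/2}\|_2^2\Big)
\]
has average at most $8\delta_1$ on $[0,\tau]$.

Next let $f_2(t):=\sum_j(\theta_j(\rho_t)-1)\ge0$. Discarding the non-negative terms $\tr(\rho_t^{p-1}L_k\rho_tL_k^\dagger)$,
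\[
\frac d{dt}\ln\tr\rho_t^p\ge p\,(f_2(t)-Kn)\,.
\]
Because $0\le\ln\tr\rho_t^p\le n\ln2$ and $p\tau=1$, the average of $f_2$ is at most $2Kn$.

There is therefore a time at which $f_1\le16\delta_1$ and $f_2\le4Kn$. For large $n$, $8\sqrt{\delta_1}\le e^{-2n/p}$. Together with Equation \eqref{eq:anti}, this contradicts Lemma \ref{lem:rigid}. The last claim follows by taking $K=\max\{1,1/\gamma\}$.
\end{proof}

\subsection{From an Average Drift to a Static Hamiltonian}
We say that $\K$ \emph{can be stored at scale} $\ell$ if there are a time-independent Hamiltonian of norm $e^{O(n)}$, an encoder, and a decoder such that
\[
\|\Dec\circ\Phi^t\circ\Enc-\Id^\K\|_\Diamond\le e^{-\ell/10}\qquad\text{for all }t\le e^{\ell/20}\,.
\]
Let $L_k$ be the jump operators of $\S_{\alpha,\gamma}$ with their rates absorbed. Then $\sum_k\|L_k\|^2\le\mu:=(1+\gamma)n$.

In the next Lemma, $\Lambda$ measures how close the gauge is to failure. A fast Hamiltonian mixes each eigenspace of $\Lambda$, so the noise need only lower $e^\Lambda$ on average over that eigenspace. The proof uses the perturbed test function method \cite{PSV}. It also cancels part of the no-jump evolution by a Hamiltonian, as in \cite{WMT}.

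\begin{lemma}\label{lem:drift}
Let $G\subset\Hil$, and let $V:\K\otimes G\to\Hil$ be an isometry. Let $\Lambda=\sum_aa\,\Pi_a\ge0$ be the spectral decomposition of an operator on $G$ with non-trivial kernel. Let $P:=\sum_{a<\ell}\Pi_a$, where $\ell/n\to\infty$. Assume the following.
\begin{itemize}
\item[(i)] For $v\in PG$, we have $L_kv\in G$ and $L_kV(\psi\otimes v)=V(\psi\otimes L_kv)$.
\item[(ii)] $\Pi_bL_k\Pi_a=0$ whenever $a<\ell$ and $|a-b|>n$.
\item[(iii)] For every eigenvalue $a\in[\ell/2,\ell)$,
\[
\sum_{k,b}\|\Pi_bL_k\Pi_a\|_2^2\,(e^{b-a}-1)\le-\tr\Pi_a\,.
\]
\end{itemize}
Then for large $n$, $\K$ can be stored at scale $\ell$.
\end{lemma}
\begin{proof}
On $G$, let $l_k:=L_kP$, $m:=\sum_kl_k^\dagger l_k$, and $W:=e^\Lambda$. Define
\[
\D(O):=\sum_kl_k^\dagger Ol_k-\tfrac12\{m,O\}\,,\qquad\|O\|_W:=\|W^{-1/2}OW^{-1/2}\|\,.
\]
By (ii), $m$ connects only eigenvalues of $\Lambda$ at distance at most $2n$. Bounding operator norms by Hilbert--Schmidt norms,
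\[
\|W^{1/2}l_kW^{-1/2}\|^2\le(2e)^n\|L_k\|^2\,,\qquad\|W^{1/2}mW^{-1/2}\|\le(2e)^n\mu\,.
\]
Hence $\|\D(O)\|_W\le B\|O\|_W$, where $B:=2\mu(2e)^n$.

The operator $A:=\D(W)$ is supported on $PG$, and $e^{-a}\tr(\Pi_aA)$ is the left side of (iii). For each $a<\ell$, apply the discrete Fourier transform to an eigenbasis of $\Pi_aA\Pi_a$ in $\Pi_aG$. This gives an orthonormal basis $(e_r)$ of $PG$ in which $W$ is diagonal and the diagonal part $A_0$ of $A$ is constant on each eigenspace of $\Lambda$. By (iii) and $\|A\|_W\le B$,
\[
A_0+WP\le(B+1)e^{\ell/2}\,.
\]
Let $J:=2^nB^2$. Define Hermitian operators supported on $PG$ by
\[
he_r:=Jr\,e_r\,,\qquad Q_{rs}:=\frac{iA_{rs}}{J(r-s)}\quad(r\ne s)\,,\qquad Q_{rr}:=0\,.
\]
Then $[h,W]=0$ and $i[h,Q]=A_0-A$. Comparing Hilbert--Schmidt norms gives $\|Q\|_W\le1/B$. Hence $\D(Q)\le WP$ and $W/2\le W+Q\le2W$. Altogether,
\[
i[h,W+Q]+\D(W+Q)\le(B+1)e^{\ell/2}\,.
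\]
Let the density $\xi_t$ evolve on $G$ with Hamiltonian $h$ and jump operators $l_k$, starting in $\ker\Lambda$. Integrating the last inequality and using $W\ge e^\ell(\id-P)$,
\begin{equation}\label{eq:leak}
\tr\xi_t(\id-P)\le4B(1+t)e^{-\ell/2}\,.
\end{equation}

We now pass to the physical system. Let $M:=\sum_kL_k^\dagger L_k$ and $\hat P:=V(\id\otimes P)V^\dagger$, and set
\begin{equation}\label{eq:H}
H:=V(\id\otimes h)V^\dagger+H_1\,,\qquad H_1:=\tfrac i2[M,\hat P]\,.
\end{equation}
Then $\|H\|\le4^nB^2+\mu$. By (i), $L_k\hat P=V(\id\otimes l_k)V^\dagger$, and so
\[
(-iH_1-\tfrac12M)\hat P=-\tfrac12\hat PM\hat P=-\tfrac12V(\id\otimes m)V^\dagger\,.
\]
Thus the physical and gauge generators agree on $V(\omega\otimes\xi)V^\dagger$ whenever $\xi=P\xi P$, where $\omega$ may include a reference system. The terms involving $h$ agree for every $\xi$. The other terms have diamond norms summing to at most $6\mu$. Since $\|\xi-P\xi P\|_1\le2\sqrt{\tr\xi(\id-P)}$, Duhamel's formula and Equation \eqref{eq:leak} give
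\begin{equation}\label{eq:close}
\big\|\Phi^t\big(V(\cdot\otimes\xi_0)V^\dagger\big)-V(\cdot\otimes\xi_t)V^\dagger\big\|_\Diamond\le24\mu\sqrt B\,(1+t)^{3/2}e^{-\ell/4}\,.
\end{equation}
Encode by $V(\cdot\otimes\xi_0)V^\dagger$. Decode by inverting $V$ on its range and discarding $G$. Since $\ell/n\to\infty$, the right side is at most $e^{-\ell/10}$ for $t\le e^{\ell/20}$ and large $n$.
\end{proof}

\subsection{Attaining the Dephasing Bound}
We use some damped qubits as a sink for error records. The next Lemma shows that a code whose gauge space grows slowly can make very efficient use of this sink.

\begin{lemma}\label{lem:ramp}
Fix $A\ge1$. Choose a sink of $n_s=\Omega(n)$ damped qubits, and a disjoint block of $m$ qubits with $(1+\gamma)m\le n_s/2000$. Let $0\ne F_0\subset\dots\subset F_r$ be subspaces of the block, where $r\le n$ and $r/\ln n\to\infty$. Let $V_0$ be an isometry from $\mathbb C^2\otimes F_r$ into the block. Assume that
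\begin{itemize}
\item each jump operator $L$ on the block, and its adjoint, maps $F_j$ into $F_{j+1}$ for $j<r$;
\item $LV_0(\psi\otimes v)=V_0(\psi\otimes Lv)$ for $v\in F_{r-1}$;
\item $\dim F_r\le n^A\dim F_0$.
\end{itemize}
Then a qubit can be stored at a scale $\ell=\Omega(nr/\ln n)$.
\end{lemma}
\begin{proof}
Set
\[
\kappa:=\Big\lfloor\frac r{16A\ln n}\Big\rfloor\,,\qquad N:=\lfloor n_s/8\rfloor\,,\qquad\ell:=\kappa N\,.
\]

\emph{Levels of the code.} Choose $j_0$ maximizing $\ln\dim F_j-j/(4\kappa)$. Then $j_0\le4\kappa A\ln n\le r/4$. Discard the earlier spaces and relabel $F_{j_0}$ as $F_0$. The chain now has length $r'\ge r/2$ and satisfies $\dim F_j\le e^{j/(4\kappa)}\dim F_0$. Let $f_j:=\dim(F_j\ominus F_{j-1})$, where $F_{-1}=0$. Then
\begin{equation}\label{eq:abel}
\sum_jf_je^{-j/(2\kappa)}=\int_0^\infty\Big(\sum_{j\le y}f_j\Big)e^{-y/(2\kappa)}\frac{dy}{2\kappa}\le2f_0\,.
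\end{equation}
Define integers by
\[
\varphi_0:=0\,,\qquad\varphi_{j+1}:=\varphi_j+\Delta_j\,,\qquad\Delta_j:=1+\lfloor\varphi_j/(2\kappa)\rfloor\,.
\]
We have $\varphi_j\ge j$ and $\Delta_j\ge(\varphi_j+2\kappa)/(4\kappa)$. Hence
\[
\varphi_{r'}+2\kappa\ge2\kappa\Big(1+\frac1{4\kappa}\Big)^{r/2}\ge2\kappa e^{r/(16\kappa)}\ge2\kappa n\,,
\]
so $\varphi_{r'}\ge\ell$.

\emph{Levels of the sink.} Split the strings $y\in\{0,1\}^{n_s}$ of each Hamming weight into $\kappa$ classes of sizes as equal as possible, labeled by $c(y)\in\{0,\dots,\kappa-1\}$. Let $s(y):=0$ if $|y|\le N$, and $s(y):=\kappa(|y|-N)-c(y)$ otherwise. A loss never raises $s$. If $s(y)>0$, a loss lowers it by at least $1$ and at most $2\kappa$.

Let $\nu_a$ count the strings with $s(y)=a$. For $1\le a<\ell$ and large $n$, $\nu_a$ is within a factor $2$ of $\kappa^{-1}\binom{n_s}{N+\lceil a/\kappa\rceil}$. Consecutive binomial coefficients up to weight $2N$ have ratio at least $3$. Therefore
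\begin{equation}\label{eq:nu}
\nu_{a-\varphi}\le4e^{1-\varphi/\kappa}\nu_a\quad(0\le\varphi<a)\,,\qquad\nu_0\le4\kappa e^{-a/\kappa}\nu_a\,.
\end{equation}

\emph{The drift.} Leave all other qubits in $\ket0$, which the noise preserves. Let $G$ be $F_{r'}$ tensored with the sink, and let $V=V_0\otimes\id$. Let $\Lambda$ equal $\varphi_j+s(y)$ on $(F_j\ominus F_{j-1})\otimes\ket y$. Condition (i) of Lemma \ref{lem:drift} holds because $\varphi_{r'}\ge\ell$. A jump on the block changes $j$ by at most one, and $\Delta_j\le1+N/2$ when $\varphi_j<\ell$. Together with $2\kappa\le n$, this gives (ii).

Fix an eigenvalue $a\in[\ell/2,\ell)$. Its eigenspace has pieces of dimension $w_j=f_j\nu_{a-\varphi_j}$, one for each $j$ with $\varphi_j\le a$. We have $e^{\Delta_j}\le e^{1+\varphi_j/(2\kappa)}$. By Equations \eqref{eq:abel} and \eqref{eq:nu},
\[
\sum_{j:\,\varphi_j<a}w_je^{\Delta_j}\le4e^2\nu_a\sum_jf_je^{-j/(2\kappa)}\le8e^2w_0\,.
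\]
At most one $j$ has $\varphi_j=a$. For that $j$ we have $f_j\le e^{a/(4\kappa)}f_0$, so $w_je^{\Delta_j}\le4e\kappa e^{-N/8}w_0\le w_0$. Thus
\[
\tr\Pi_a\le\sum_jw_je^{\Delta_j}\le61w_0\,.
\]
Jumps on the block raise $\Lambda$ by at most $\Delta_j$ on piece $j$. They contribute at most $61(1+\gamma)mw_0$ to the left side of (iii). No other jump raises $\Lambda$. On the piece $j=0$, the sink holds more than $N$ excitations, so its losses contribute at most $-Nw_0/2$. For large $n$, the total is at most $-61w_0\le-\tr\Pi_a$. Lemma \ref{lem:drift} completes the proof.
\end{proof}

\begin{theorem}[Technical Version of Theorem \ref{thm:intro1}, Lower Bound]\label{thm:lower}
Let $0<\alpha<1$ and $\gamma>0$. Under $\S_{\alpha,\gamma}$, a qubit can be stored at scale $\Omega(n^{3/2}/\sqrt{\ln n})$.
\end{theorem}
\begin{proof}
Take the damped qubits as the sink. Take an odd number $m=\Omega(n)$ of undamped qubits as the block, with $m$ small enough for Lemma \ref{lem:ramp}. Label the $X$ eigenbasis of the block by $x\in\{0,1\}^m$, so that $Z_i$ flips bit $i$. Let $r=\lfloor\sqrt{m\ln m}\rfloor$ and
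\[
F_j:=\operatorname{span}\{\ket x:|x|\le(m-1)/2-r+j\}\,.
\]
Define $V_0(\ket0\otimes\ket x):=\ket x$ and $V_0(\ket1\otimes\ket x):=\ket{\bar x}$, where $\bar x$ is the complement of $x$. Bit flips commute with complementation, so the first two hypotheses of Lemma \ref{lem:ramp} hold. The third holds because $\dim F_r=2^{m-1}$, while
\[
\dim F_0\ge\binom m{(m-1)/2-r}\ge\frac{2^m}{m+1}\,e^{-O(r^2/m)}=2^mm^{-O(1)}\,.\qedhere
\]
\end{proof}

\subsection{Pure Loss and Deletion Codes}
Under loss alone, the gauge space can shrink exponentially as errors accumulate. To arrange this, we store information in an ordered list of letters and treat the positions of the letters as gauge. A loss then acts on the list as a deletion. Quantum deletion codes were introduced in \cite{LTY}. We obtain the code we need by the convex partition argument of Knill, Laflamme, and Viola \cite{KLV}.

A \emph{deletion of size} $h$ is a map $(\mathbb C^2)^{\otimes w}\to(\mathbb C^2)^{\otimes(w-h)}$ that applies $\bra0$ or $\bra1$ at each of $h$ positions and keeps the other qubits in order.

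\begin{lemma}\label{lem:del}
Let $w=200s$ with $s\in\mathbb N$. There is an isometry $\iota:\K\to(\mathbb C^2)^{\otimes w}$ with $\dim\K=2^{w/2}$, such that $\iota^\dagger U^\dagger U'\iota$ is a scalar for all deletions $U,U'$ of equal size at most $2s$.
\end{lemma}
\begin{proof}
There are at most $\sum_{h\le2s}\binom wh2^h\le(200e)^{w/100}\le2^{w/10}$ such deletions. The products $U^\dagger U'$ span a self-adjoint space $\mathcal T\ni\id$ of dimension $D\le2^{w/5}$. Choose unit vectors successively, with $v_i$ orthogonal to $\mathcal Tv_j$ for all $j<i$. This yields at least $2^w/D\ge2^{w/2}(D+1)$ vectors, and $\bra{v_i}T\ket{v_j}=0$ for all $i\ne j$ and $T\in\mathcal T$.

Associate to $v_i$ its expectation values on a Hermitian basis of $\mathcal T$, a point of $\mathbb R^D$. Tverberg's theorem gives $2^{w/2}$ disjoint groups of indices, each carrying convex weights $\lambda_i$ that produce the same point. The vectors $\sum_i\sqrt{\lambda_i}\,v_i$, one per group, form an orthonormal basis of the required code.
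\end{proof}

\begin{theorem}[Technical Version of Theorem \ref{thm:intro2}]\label{thm:loss}
There is $c>0$ such that, for large $n$, at least $cn$ qubits can be stored under $\S_{1,0}$ at a scale $\ell\ge cn^2$. Conversely, for large $n$, $T_{1,0}(n)\le2e^{2n^2}$.
\end{theorem}
\begin{proof}
Group the qubits into $n_c=\lfloor n/2\rfloor$ ordered pairs, leaving any remaining qubit in $\ket0$. A pair in $\ket{00}$ is empty, and the states $\ket{10},\ket{01}$ span its letter. For a set $A$ of pairs and $\chi\in(\mathbb C^2)^{\otimes|A|}$, let $\ket{A;\chi}$ place the letters of $\chi$ on $A$ in increasing order, with all other pairs empty. A product of $h$ lowering operators maps $\ket{A;\chi}$ to zero or to $\ket{A';U\chi}$. Here $A'\subset A$, $U$ is a deletion of size $h$, and neither depends on $\chi$.

Choose $s=\Omega(n)$ and $w=200s$ such that $(n_c-w)/w\ge8^{200}$. With $\iota$ from Lemma \ref{lem:del}, define $E(\psi\otimes\ket A):=\ket{A;\iota\psi}$ for $|A|=w$. Lemma \ref{lem:kl} applies to the products of at most $2s$ lowering operators. It gives an isometry $V$ with gauge space $G=\bigoplus_{h=0}^{2s}G^{(h)}$, where $G^{(h)}$ has $w-h$ excitations. Moreover,
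\[
\binom{n_c}{w-h}\le\dim G^{(h)}\le2^w\binom{n_c}{w-h}\,.
\]
For the lower bound, extend any set $A'$ of size $w-h$ to a set $A$ of size $w$. At least one of the $2^h$ ways to empty $A\setminus A'$ leaves a non-zero vector.

Let $\Lambda=w|h-s|$ on $G^{(h)}$, and let $\ell=ws$. Conditions (i) and (ii) of Lemma \ref{lem:drift} hold. For $s/2\le i<s$, the eigenvalue $wi$ has eigenspace $G^{(s-i)}\oplus G^{(s+i)}$. Let $d_-$ and $d_+$ be the respective dimensions. Then
\[
\frac{d_-}{d_+}\ge2^{-w}\Big(\frac{n_c-w}w\Big)^{2i}\ge4^w\,.
\]
The total jump rate on $G^{(h)}$ is $w-h$. A loss lowers $\Lambda$ by $w$ on the first summand and raises it by $w$ on the second. The left side of (iii) is therefore at most
\[
we^wd_+-\frac w4d_-\le-2d_-\le-(d_-+d_+)\,.
\]
Lemma \ref{lem:drift} stores $100s$ qubits at scale $200s^2$.

For the converse, a qubit channel that contracts trace distance by a factor $\eta$ has a Bloch matrix of norm at most $\eta$. Its entanglement fidelity is then at most $(1+3\eta)/4$. Proposition \ref{prop:det} in the appendix gives the stated bound.
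\end{proof}

\begin{rem}
These results are compatible with the exponential bound of \cite{FMS}. The base of that exponential depends on the noise per layer and diverges as the noise per layer tends to zero. The Hamiltonians above act many times between successive jumps. This fast-control regime was studied for capacities at fixed storage time in \cite{MRW}.

The mechanism is also distinct from self-restricting noise \cite{L}, in which strong damping suppresses the Hamiltonian. Here jumps occur at their full rate, and the Hamiltonian arranges for them to move the system away from failure on average.
\end{rem}

\section{Examples and Applications}
The most familiar instance of Equation \eqref{eq:model} has $\alpha=1$ and $\gamma>0$, so that every qubit both relaxes and dephases. The repetition code does not correct losses. We replace it by a spin version of the binomial codes of \cite{Ou,Mi}, with a permutation representation as its gauge. The lifetime of a classical bit is the supremum of times at which some Hamiltonian keeps two inputs at trace distance at least $1/2$.

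\begin{prop}[Technical Version of Proposition \ref{prop:intro3}]\label{prop:both}
Let $\gamma>0$. Under $\S_{1,\gamma}$, a qubit can be stored at scale $\Omega(n^{4/3}/(\ln n)^{2/3})$, and $\ln T_{1,\gamma}(n)=O(n^{3/2}/\sqrt{\ln n})$. The lifetime of a classical bit is $e^{\Theta(n^2)}$.
\end{prop}
\begin{proof}
The upper bounds are Theorem \ref{thm:upper} and Proposition \ref{prop:det}.

For the qubit, take half of the system as the sink. Take a block of even size $m=\Omega(n)$, small enough for Lemma \ref{lem:ramp}. Under collective rotations the block decomposes as $\bigoplus_J\mathcal V_J\otimes\mathcal M_J$, where $\mathcal V_J$ has spin $J$ and
\[
\dim\mathcal M_J=\frac{2J+1}{m/2+J+1}\binom m{m/2-J}\,.
\]
Let $r=\lfloor(m\ln m)^{1/3}\rfloor$, $b=2r+1$, and $J=b^2$. In terms of weight vectors of $\mathcal V_J$, define for $i\in\{0,1\}$
\[
\ket{i_L}:=2^{-(b-1)/2}\sum_{k\equiv i\ (\mathrm{mod}\ 2)}\binom bk^{1/2}\ket{J,bk}\,.
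\]
Consider a polynomial of degree at most $2r$ in the spin operators. It does not connect distinct weights $bk$. Its diagonal entries form a polynomial of degree at most $2r$ in $k$. Since $\sum_k(-1)^k\binom bkk^j=0$ for $j<b$, it compresses to a scalar on the span of $\ket{0_L},\ket{1_L}$.

An operator on at most $2r$ qubits is a sum of spherical tensors of rank at most $2r$. By the Wigner--Eckart theorem, its compression to $\mathcal V_J\otimes\mathcal M_J$ is a sum of such polynomials tensored with operators on $\mathcal M_J$. Hence Lemma \ref{lem:kl} applies with $G_0=\mathcal M_J$ to all operators on at most $r$ qubits.

Let $F_j$ be spanned by the images of $\ket{0_L}\otimes\mathcal M_J$ under operators on at most $j$ qubits. The first two hypotheses of Lemma \ref{lem:ramp} hold. The space $F_r$ involves only spins within $r$ of $J$, so
\[
\frac{\dim F_r}{\dim F_0}\le(m+1)^3\Big(\frac{m/2+J}{m/2-J}\Big)^r\le(m+1)^3e^{O(Jr/m)}=m^{O(1)}\,.
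\]
Lemma \ref{lem:ramp} gives the stated scale.

For the classical bit, let $s=\lfloor n/12\rfloor$. Apply Lemma \ref{lem:drift} with $\K=\mathbb C$, with $G$ spanned by the strings of weight in $[s,3s]$, and with $V$ the inclusion. Let $\Lambda=s\,\big||y|-2s\big|$ on $\ket y$ and $\ell=s^2$. Dephasing does not change $\Lambda$. For $s/2\le i<s$, we have $\binom n{2s+i}\ge3^s\binom n{2s-i}$. The left side of (iii) is thus at most $(2s(e/3)^s-s)\binom n{2s+i}$, which suffices for large $n$.

By Equation \eqref{eq:close}, one state remains almost entirely in $G$ until time $e^{\ell/20}$. The Hamiltonian in Equation \eqref{eq:H} annihilates $\ket{0\cdots0}$, which is therefore stationary and orthogonal to $G$. These two states store the bit.
\end{proof}

\begin{exam}[Engineered Recovery]
Suppose that every qubit dephases, and an arbitrary recovery channel on all $n$ qubits is applied at the times of a Poisson process of rate $O(n)$. Its Kraus operators define a dissipator allowed by Theorem \ref{thm:upper}. Even with an arbitrary Hamiltonian, the logarithm of the lifetime is $O(n^{3/2}/\sqrt{\ln n})$. By Theorem \ref{thm:lower}, ordinary damping of half the qubits already attains this order.
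\end{exam}

\begin{exam}[Size of a Memory]
Inverting Theorems \ref{thm:intro1} and \ref{thm:intro2} gives the number of physical qubits needed to store one qubit for a long time $T$ with an unrestricted Hamiltonian. It is $\Theta(\sqrt{\ln T})$ under pure loss. It is $\Theta((\ln T)^{2/3}(\ln\ln T)^{1/3})$ when $0<\alpha<1$ and $\gamma>0$. With a fixed noise channel per layer, $\Omega(\ln T)$ qubits are necessary \cite{FMS}.
\end{exam}

\section{Conclusions and Further Open Problems}
Non-unital noise lets a static Hamiltonian preserve quantum information for superexponential times. We determined the logarithm of the optimal lifetime, up to constant factors, for pure loss and for dephasing with a fixed proper fraction of the qubits damped. In both cases, time dependence can improve this logarithm by at most a constant factor.

When every qubit is both damped and dephased, the gap between the exponents $4/3$ and $3/2$ remains open. Lemma \ref{lem:ramp} reduces one direction to a coding question: how many loss and phase errors can a subsystem code correct while its gauge space grows only polynomially? Proposition \ref{prop:both} achieves order $(n\ln n)^{1/3}$, and Theorem \ref{thm:upper} rules out more than order $(n\ln n)^{1/2}$ for chains satisfying that Lemma.

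The constructions establish limits in principle and are not practical memories. Their Hamiltonians are non-local, our norm bounds for them are exponential, and the constants in the exponents are very small. The proofs of the lower bounds also use the absence of thermal excitation. We do not know whether a local Hamiltonian of polynomial strength can preserve a qubit for superexponential time.

\begin{thebibliography}{99}
\bibitem{L} N. LaRacuente. Self-restricting noise and exponential relative entropy decay under unital quantum Markov semigroups. \emph{Quantum} 10, 2010 (2026). arXiv:2203.03745.
\bibitem{GG} L. Gao and J. Guo. Tight entropy contraction beyond detailed balance. arXiv:2609.24953 (2026).
\bibitem{WMT} L. H. Wolff, D. Malz, and R. Trivedi. Contractivity of time-dependent driven-dissipative systems. arXiv:2602.16067 (2026).
\bibitem{PKSC} F. Pastawski, A. Kay, N. Schuch, and J. I. Cirac. How long can a quantum memory withstand depolarizing noise? \emph{Phys. Rev. Lett.} 103, 080501 (2009).
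\bibitem{BGH} M. Ben-Or, D. Gottesman, and A. Hassidim. Quantum refrigerator. arXiv:1301.1995 (2013).
\bibitem{FMS} O. Fawzi, A. M\"uller-Hermes, and A. Shayeghi. A lower bound on the space overhead of fault-tolerant quantum computation. \emph{ITCS} (2022). arXiv:2202.00119.
\bibitem{Kon} T. Konrad, F. de Melo, M. Tiersch, C. Kasztelan, A. Arag\~ao, and A. Buchleitner. Evolution equation for quantum entanglement. \emph{Nature Physics} 4, 99 (2008).
\bibitem{KLV} E. Knill, R. Laflamme, and L. Viola. Theory of quantum error correction for general noise. \emph{Phys. Rev. Lett.} 84, 2525 (2000).
\bibitem{Tv} H. Tverberg. A generalization of Radon's theorem. \emph{J. London Math. Soc.} 41, 123 (1966).
\bibitem{BCWZ} H. Buhrman, R. Cleve, R. de Wolf, and C. Zalka. Bounds for small-error and zero-error quantum algorithms. \emph{FOCS} (1999).
\bibitem{dW} R. de Wolf. A note on quantum algorithms and the minimal degree of $\epsilon$-error polynomials for symmetric functions. \emph{Quantum Inf. Comput.} 8, 943 (2008).
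\bibitem{AN} A. Anshu and C. Nirkhe. Circuit lower bounds for low-energy states of quantum code Hamiltonians. \emph{ITCS} (2022).
\bibitem{PSV} G. Papanicolaou, D. Stroock, and S. R. S. Varadhan. Martingale approach to some limit theorems. \emph{Duke Turbulence Conference Papers} (1977).
\bibitem{LTY} J. Leahy, D. Touchette, and P. Yao. Quantum insertion-deletion channels. arXiv:1901.00984 (2019).
\bibitem{MRW} A. M\"uller-Hermes, D. Reeb, and M. M. Wolf. Quantum subdivision capacities and continuous-time quantum coding. \emph{IEEE Trans. Inf. Theory} 61, 565 (2015). arXiv:1310.2856.
\bibitem{Ou} Y. Ouyang. Permutation-invariant quantum codes. \emph{Phys. Rev. A} 90, 062317 (2014).
\bibitem{Mi} M. H. Michael et al. New class of quantum error-correcting codes for a bosonic mode. \emph{Phys. Rev. X} 6, 031006 (2016).
\end{thebibliography}

\appendix
\section{A Determinant Bound Under Loss}
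That some Hamiltonian-independent decay rate exists under loss on every qubit follows from \cite[Theorem 7]{WMT}. We need the following explicit rate.

\begin{prop}\label{prop:det}
Fix $\gamma\ge0$. For large $n$, every evolution as in Equation \eqref{eq:model} with $\alpha=1$ satisfies
\[
\|\Phi^t(\rho-\omega)\|_1\le\big(1-e^{-2n^2}\big)^{\lfloor t\rfloor}\|\rho-\omega\|_1
\]
for all densities $\rho$ and $\omega$.
\end{prop}
\begin{proof}
Let $d=2^n$ and $\epsilon=e^{-2n^2}$. Every traceless Hermitian operator is a multiple of the difference of two orthogonal densities. It therefore suffices to show that any two densities are within trace distance $1-\epsilon$ after unit time.

Let $\rho_t$ evolve from $(1-\epsilon)\rho+\epsilon\id/d$, and define $\omega_t$ likewise. Then
\[
\frac d{dt}\ln\det\rho_t\ge\sum_j\tr(\rho_t^{-1}\sigma_j\rho_t\sigma_j^\dagger)-(1+\gamma)nd\,.
\]
We also have $\ln\det\rho_0\ge-d\ln(d/\epsilon)$ and $\ln\det\rho_1\le0$. The same statements hold for $\omega_t$. Hence at some time $t\in[0,1]$, the sums over $j$ for both states are at most
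\[
\lambda:=2d\big((1+\gamma)n+\ln(d/\epsilon)\big)\le2.1^n\,.
\]
At that time $\sigma_j\rho_t\sigma_j^\dagger\le\lambda\rho_t$ for each $j$. Iterating gives $\sigma_A\rho_t\sigma_A^\dagger\le\lambda^n\rho_t$ for every $A$, and likewise for $\omega_t$.

The Gram matrix of the one-qubit operators $\id,\sigma,\sigma^\dagger,\sigma^\dagger\sigma$ has least eigenvalue $(3-\sqrt5)/2>1/3$. The map with these Kraus operators therefore dominates $\frac13\tr(\cdot)\id$ in the completely positive order. Taking tensor powers,
\[
3^{-n}\le\sum_{A,B}\tr\big(\sigma_A\rho_t\sigma_A^\dagger\,\sigma_B\omega_t\sigma_B^\dagger\big)\le4^n\lambda^{2n}\tr(\rho_t\omega_t)\,.
\]
For large $n$ this gives $\tr(\rho_t\omega_t)\ge4\epsilon$. Hence
\[
\tfrac12\|\rho_1-\omega_1\|_1\le\tfrac12\|\rho_t-\omega_t\|_1\le\sqrt{1-\tr(\rho_t\omega_t)}\le1-2\epsilon\,.
\]
Since $\rho_1-\omega_1=(1-\epsilon)\Phi^1(\rho-\omega)$, the claim follows.
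\end{proof}

\end{document}
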